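# Rigid Spacecraft Attitude Maneuvers within a Half Turn under Unknown Inertia: Sliding Mode versus Two Controller States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rest-to-rest maneuver is called unwinding-free here if the spacecraft reaches its target after a total rotation of at most $\pi$. We ask which control laws guarantee this when the inertia matrix is only known to lie in a compact set with nonempty interior. A static sliding mode law does so, but no continuous static law does. Among dynamic laws that remain continuous and bounded, and do not stall, as the initial angle approaches $\pi$, the least possible number of controller states is exactly two. The lower bound is topological, and it is attained by a smooth adaptive law. For Lipschitz laws, a second lower bound holds for every rotation axis and almost every inertia matrix.

## I. Introduction

Any two attitudes of a spacecraft are joined by a rotation of at most $\pi$, yet a feedback law may turn the spacecraft much farther. Bhat and Bernstein [1] traced this unwinding phenomenon to the topology of the rotation group. Remedies include hybrid feedback [2], almost global inertia-free feedback [3], and adaptive control with a barrier function [4]. These methods govern which equilibrium is approached. They do not bound the angle swept on the way by $\pi$.

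Dong, Wu and Zhang [5], [6] define unwinding by the angle itself: it occurs when the spacecraft turns through more than $\pi$. The sliding mode law of [5], written in Modified Rodrigues Parameters (MRP), stores the initial Euler axis and uses the inertia matrix. Its analysis treats the axis as fixed, and its sign function is finally replaced by a continuous boundary layer. When the inertia is uncertain, however, the axis moves, and a maneuver of nearly a half turn leaves almost no room for a detour. This raises a question. *Can the bound $\pi$ survive both uncertain inertia and the removal of the discontinuity, and how much memory does the controller then need?*

The closest earlier work concerns eigenaxis rotations. Wie, Weiss and Arapostathis [7] obtain them by smooth static feedback when the inertia is known, and Lawton and Beard [8] approximate them without a model. Adaptive and sliding mode designs appear in [9] and [10], and a sixth-order adaptive tracking law appears in [11]. To our knowledge, no lower bound on the controller order is known for this task.

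We obtain three main results. First, no continuous law with fewer than two states meets the bound, under regularity and no-stall conditions stated in Section II (Theorem 1). For static laws, continuity alone gives this conclusion (Corollary 1). Second, in the Lipschitz case the no-stall condition can be dropped: for almost every inertia, such a law can meet the bound only by becoming arbitrarily slow (Theorem 2). Third, a smooth law with two states meets the bound and all the conditions (Theorem 3). A static sliding mode law also meets the bound (Proposition 1). The obstruction differs from that of [1], since our initial attitudes lie in a contractible set and the obstruction disappears when the inertia is known.

We write $\|\cdot\|$ for the Euclidean norm and $x^\times$ for the matrix of $y\mapsto x\times y$. For a unit vector $e$, $\Pi=I_3-ee^{T}$ is the projection onto $e^\perp$. We identify $e^\perp$ with $\mathbb C$ so that $e^\times$ is multiplication by $i$, and $D_r$ is its closed disc of radius $r$.

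## II. Mathematical Model

### A. Attitude error kinematics and dynamics

The MRP error $\sigma$ and the angular velocity $\omega$ obey
$$\dot\sigma=M(\sigma)\omega,\qquad J\dot\omega=-\omega\times J\omega+u,\tag{1}$$
where $M(\sigma)=\frac14[(1-\|\sigma\|^2)I_3+2\sigma^\times+2\sigma\sigma^T]$. There is no disturbance. The constant inertia $J$ lies in a compact set $\mathcal J$ of symmetric matrices with
$$aI_3\le J\le bI_3,\qquad a>0.$$
Throughout, $\mathcal J$ has nonempty interior. It may be an arbitrarily small ball about a nominal inertia.

The angle $\theta=4\arctan\|\sigma\|$ and the current axis $n=\sigma/\|\sigma\|$ satisfy
$$\dot\theta=n\cdot\omega,\qquad \|\dot n\|=\frac{\|n\times\omega\|}{2\sin(\theta/2)}.\tag{2}$$
The spacecraft starts from $\sigma(0)=e\tan(\theta_0/4)$ and $\omega(0)=0$, with $\|e\|=1$ and $0<\theta_0<\pi$. Angles in $(\pi,2\pi)$ reduce to this case by taking the other MRP vector. We decompose
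$$Je=\beta e+w,\qquad \beta\in[a,b],\quad w\in e^\perp .$$

### B. Unwinding phenomenon

The total rotation up to time $t$ is $L(t)=\int_0^t\|\omega\|$. A *maneuver* is a maximal closed-loop solution from the above initial state. It is *unwinding-free* if it exists for all $t\ge0$ and
$$(\sigma,\omega)\to(0,0),\qquad L(\infty)\le\pi.\tag{3}$$
This is the definition of [5], read without assuming that the axis stays fixed.

### C. Control objective

A *law of order $m$* has the form
$$u=\kappa_{e,\theta_0}(\sigma,\omega,z),\qquad \dot z=f_{e,\theta_0}(\sigma,\omega,z),\qquad z\in\mathbb R^m.$$
The two maps and $z(0)$ may depend on the initial attitude and on $\mathcal J$, but not on $J$. A law is *static* if $u=\kappa_e(\sigma,\omega)$, as in [5]. A law is *unwinding-free on $\mathcal J$* if all its maneuvers satisfy (3), for all $e$, $\theta_0$ and $J\in\mathcal J$.

For dynamic laws we use the following conditions. For each $e$, they are required with some $\theta_*\in[0,\pi)$. The last two refer to all unwinding-free maneuvers with $J\in\mathcal J$ and $\theta_0$ sufficiently close to $\pi$.

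- **(C1) Continuity.** On the region $\theta_*<\theta<\pi$, the maps $\kappa_{e,\theta_0}$ and $f_{e,\theta_0}$ are continuous. As $\theta_0\to\pi$, they converge there locally uniformly to maps $\bar\kappa$ and $\bar f$.
- **(C2) Boundedness.** There is $C_0$ such that $\|u\|+\|z\|\le C_0$ whenever $\theta(t)>\theta_*$.
- **(C3) No stall.** For each compact $I\subset(\theta_*,\pi)$ there is $c>0$ such that, for $\theta_0$ close enough to $\pi$, $\|\omega(t)\|\ge c$ whenever $\theta(t)\in I$.

Condition (C1) prevents a law from imitating a relay in mid-maneuver by raising its gain without bound. Condition (C3) prevents it from suppressing inertial effects by nearly stopping. We seek the least order of an unwinding-free law satisfying (C1)–(C3).

## III. Controller Design and Its Limits

Subsection A gives two lemmas, and Subsection B gives the sliding mode law. The lower bounds are proved in Subsection C, and the smooth law is constructed in Subsection D.

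### A. Some lemmas

Under (C1), define for $E>0$
$$A(\theta,E,z)=e\cdot\bar\kappa,\qquad B(\theta,E,z)=\Pi\bar\kappa,\qquad F(\theta,E,z)=-\bar f/\sqrt{2E}.$$
The right sides are evaluated at $\sigma=e\tan(\theta/4)$ and $\omega=-\sqrt{2E}\,e$.

**Lemma 1.** *Assume (C1) and (C2). Consider a sequence of unwinding-free maneuvers with axis $e$, initial angles $\pi-\delta_j\to\pi$ and inertias $J_j\to J$. Let $I\subset(\theta_*,\pi)$ be a compact interval. Then the following hold.*

*(i) Each maneuver satisfies $\theta_0-\theta(t)\le L(t)\le\pi-\theta(t)$. For large $j$, $a\|\omega\|^2\le2C_0(\pi-\theta)$ whenever $\theta\in I$.*

*(ii) Suppose $\theta_j(t_j)\in I$, and shift each $t_j$ to $0$. A subsequence converges in $C^1$, on a two-sided neighborhood of $0$, to a solution for the law $(\bar\kappa,\bar f)$ with $n\equiv e$ and $\omega=-ve$, $v\ge0$.*

*(iii) Suppose $\|\omega_j\|\ge c>0$ whenever $\theta_j\in I$. Then $\dot\theta_j\le-c/2$ there for large $j$. Hence $(E,z)=(\frac12\|\omega\|^2,z)$ is a function of $\theta\in I$, called the profile. A subsequence of the profiles converges uniformly to a $C^1$ solution of*
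$$\beta\frac{dE}{d\theta}=A,\qquad \frac{dz}{d\theta}=F,\qquad B=\Big(\frac A\beta+2iE\Big)w.\tag{4}$$

*Proof.* Since $|\dot\theta|\le\|\omega\|$, we have $L(t)\ge\theta_0-\theta(t)$ and $L(\infty)-L(t)\ge\theta(t)$. This gives the first inequalities, and also $\theta(t')\ge\theta(t)-\delta_j$ for $t'\le t$. Thus, if $\theta(t)\in I$ and $j$ is large, (C2) applies on all of $[0,t]$. Integrating $\frac d{dt}\frac12\omega^TJ\omega=u\cdot\omega$ proves (i).

The functions $\|\omega\|\pm\dot\theta$ are nonnegative, and
$$\int_0^\infty(\|\omega\|+\dot\theta)\le\delta_j,\qquad\int_0^\infty(\|\omega\|-\dot\theta)\le2\pi.\tag{5}$$
Their product is $\|n\times\omega\|^2$, so the Cauchy–Schwarz inequality gives $\int_0^t\|n\times\omega\|\le\sqrt{2\pi\delta_j}$. By (2), $n\to e$ uniformly while $\theta\in I$.

Apply these bounds on a slightly larger interval. On a fixed time interval about $t_j$, the states then stay in a compact subset of the region in (C1). The Arzelà–Ascoli theorem gives a $C^1$ limit with $n\equiv e$. By (5), it satisfies $\|\omega\|+e\cdot\omega=0$. This proves (ii).

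The bound on $\dot\theta_j$ in (iii) follows from (ii) by contradiction. Along a limit motion with $v>0$, equation (1) reads
$$\bar\kappa=-\dot v(\beta e+w)+v^2e\times w,$$
and $dE/d\theta=-\dot v$. Hence (4) holds along it. By (ii), the errors with which the profiles satisfy (4) therefore tend to zero uniformly on $I$. The profiles and their derivatives are bounded, so a subsequence converges to a solution of (4). ∎

The second lemma is a standard fact of plane topology [12, Ch. 6].

**Lemma 2.** *Let $\Gamma$ be a loop in an open set $U\subset\mathbb R^2$ with winding number zero about every point outside $U$. Then $\Gamma$ is null-homologous in $U$. Consequently, its image under any continuous map $U\to\mathbb C\setminus\{0\}$ has winding number zero about $0$.*

### B. A static sliding mode law

Sliding modes have been used before to hold the eigenaxis [10], and we include an elementary static version for comparison. The switching function $s=\Pi\omega$ vanishes at rest, so there is no reaching phase. Take $\alpha\ge2\sqrt{b/\pi}$ and
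$$u=-\sigma-\alpha\omega-\gamma\frac{s}{\|s\|},\qquad \gamma=\frac ba\big(\|\sigma\|+\alpha\|\omega\|+b\|\omega\|^2\big).\tag{6}$$

**Proposition 1.** *For every $J\in\mathcal J$, every Filippov maneuver of (6) is unwinding-free, with $L(\infty)=\theta_0$.*

*Proof.* Where $s\ne0$,
$$s\cdot\dot s\le\|s\|\Big[\frac{\|\sigma\|+\alpha\|\omega\|+b\|\omega\|^2}{a}-\frac\gamma b\Big]=0.$$
Hence $s\equiv0$, and $\sigma$ stays on the axis. The switching torque lies in $e^\perp$, so
$$\beta\ddot\theta+\alpha\dot\theta+\tan(\theta/4)=0.$$
Put $\nu=\alpha/(2\beta)$ and $\psi=\dot\theta+\nu\theta$. As long as $0<\theta<\pi$, we have $\dot\theta\le0$ and
$$\dot\psi=-\nu\psi+\nu^2\theta-\beta^{-1}\tan(\theta/4)\ge-\nu\psi,$$
because $\tan(\theta/4)\le\theta/\pi$. Thus $\psi>0$ and $\theta\ge\theta_0e^{-\nu t}>0$. So $\theta$ is nonincreasing for all time, and $(\theta,\dot\theta)\to0$ by LaSalle's principle. ∎

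### C. Continuous laws with fewer than two states

By (4), a controller must reproduce the two-dimensional quantity $w$ from $(E,z)$. With one controller state, this uses up the whole plane of values of $(E,z)$. We show that nothing is then left to distinguish different values of $\beta$, although they accelerate differently.

**Theorem 1.** *No law of order $m\le1$ satisfying (C1)–(C3) is unwinding-free on $\mathcal J$.*

*Proof.* Suppose such a law exists. By adding a constant state if necessary, assume $m=1$. Choose $J_0$ in the interior of $\mathcal J$ and a unit vector $e$ with $J_0e=\beta_0e$. For suitable $\beta_1>\beta_0$ and $r_0>0$, the matrices
$$J(\beta,w)=J_0+(\beta-\beta_0)ee^T+we^T+ew^T,\qquad(\beta,w)\in\mathcal P=[\beta_0,\beta_1]\times D_{r_0},$$
lie in $\mathcal J$. They satisfy $J(\beta,w)e=\beta e+w$.

Fix $\theta_1\in(\theta_*,\pi)$, and let $c$ be the constant of (C3) for $\{\theta_1\}$. Choose $\theta_2\in(\theta_1,\pi)$ with $2C_0(\pi-\theta_2)<ac^2$, and put $I=[\theta_1,\theta_2]$. Take a sequence of initial angles tending to $\pi$, indexed by $j$. Lemma 1 applies to every convergent sequence of parameters, so its bounds are uniform on $\mathcal P$. For large $j$, every maneuver therefore has a profile on $I$, and
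$$E(\theta_1)\ge c^2/2>C_0(\pi-\theta_2)/a\ge E(\theta_2).\tag{7}$$

*Step 1: A continuous family of profiles.* If solutions are unique, continuous dependence and $\dot\theta<0$ show that the profiles form a continuous map
$$X_j:\mathcal P\times I\to(0,\infty)\times\mathbb R.$$

Otherwise, fix $j$ and approximate $\kappa$ and $f$ locally uniformly by smooth maps on $\theta_*<\theta<\pi$. By Kamke's theorem [13, Ch. II, Thm. 3.2], solutions of the approximating systems with convergent parameters have a subsequence that converges, on compact time intervals, to a maximal solution of the original system in this region. That solution is part of a maneuver. It satisfies $\theta\le(\pi+\theta_0)/2$ by Lemma 1(i), and it crosses a neighborhood of $I$ transversally.

Hence a sufficiently fine approximation has a profile for every $p\in\mathcal P$. This profile is within $1/j$ of a true profile whose parameter is within $1/j$ of $p$. We use this approximation to define $X_j$.

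In both cases, if $p_j\to(\beta,w)$, then a subsequence of $X_j(p_j,\cdot)$ converges uniformly to a solution of (4).

*Step 2: Different values of $\beta$ produce the same states.* Fix $\theta\in I$, suppress it from the notation, and let $0<r\le r_0$. We claim that there is $r'>0$ such that, for all large $j$,
$$\mathcal K:=X_j([\beta_0,\beta_1]\times D_{r'})\subset X_j(\{\beta\}\times D_r)\quad\text{for every }\beta\in[\beta_0,\beta_1].\tag{8}$$

By Step 1, uniformly on $\mathcal P$,
$$B(X_j(\beta,w))=g_j(\beta,w)\,w+o(1),$$
where $g_j$ is $A/\beta+2iE$ evaluated at $X_j$. There are constants with $\operatorname{Im}g_j\ge c_1>0$ and $|g_j|\le c_2$. Put $r'=c_1r/(4c_2)$. For large $j$,

- $|B\circ X_j|<c_1r/2$ when $|w|\le r'$;
- $|B\circ X_j|>c_1r/2$ when $|w|=r$;
- $B\circ X_j\ne0$ when $|w|\ge r'$.

Thus the connected set $\mathcal K$ misses all the loops $\Gamma_\beta=X_j(\beta,\partial D_r)$. The winding number $d$ of $\Gamma_\beta$ about a point of $\mathcal K$ is therefore independent of the point and of $\beta$. Also, $B\circ\Gamma_\beta$ winds once about $0$, since $g_j$ stays in the upper half-plane.

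Suppose $d=0$. Let $U$ be the open subset of $(0,\infty)\times\mathbb R$ where $B\ne0$. A point of $\mathbb R^2\setminus U$ either lies outside $X_j(\{\beta\}\times D_r)$ or, by the third property above, lies in $\mathcal K$. In both cases $\Gamma_\beta$ has winding number zero about it. This contradicts Lemma 2. Hence $d\neq0$, so every point of $\mathcal K$ lies in the image of the disc. This proves (8).

*Step 3: The largest speed is constant.* Let $\mathcal C$ be the set of uniform limits of $X_j(\beta_j,w_j,\cdot)$ along subsequences with $w_j\to0$. It is nonempty, bounded and equi-Lipschitz. It is closed by a diagonal argument, and hence compact.

Take a curve in $\mathcal C$, a point $\theta\in I$ and any $\beta\in[\beta_0,\beta_1]$. Apply (8) to a sequence defining the curve, letting $r\to0$ along a further subsequence. We obtain $\tilde w_j\to0$ with
$$X_j(\beta,\tilde w_j,\theta)=X_j(\beta_j,w_j,\theta).$$
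Thus the same point $(\theta,E,z)$ lies on a curve of $\mathcal C$ that satisfies $\beta\,dE/d\theta=A$.

The function $E^*(\theta)=\max_{\mathcal C}E(\theta)$ is Lipschitz. At an interior point where it is differentiable, choose a maximizing curve. Through its point $(\theta,E,z)$ pass curves of $\mathcal C$ for both $\beta_0$ and $\beta_1$. Both touch $E^*$ from below, so
$$\frac{dE^*}{d\theta}=\frac{A(\theta,E,z)}{\beta_0}=\frac{A(\theta,E,z)}{\beta_1}.$$
The derivative is therefore zero almost everywhere, and $E^*$ is constant. This contradicts (7). ∎

Theorem 1 shows failure for some axis and some inertia. For Lipschitz laws the obstruction is generic, and (C3) is not needed.

**Theorem 2.** *Consider a law of order $m\le1$ satisfying (C1) and (C2), with $\bar\kappa$ locally Lipschitz. Fix any axis $e$. Then almost every $J\in\mathcal J$ has the following property. Along every sequence of unwinding-free maneuvers with $\theta_0\to\pi$, and for every compact $I\subset(\theta_*,\pi)$,*
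$$\sup\{\|\omega(t)\|:\theta(t)\in I\}\to0.$$
*In particular, the time needed to cross any nondegenerate subinterval of $(\theta_*,\pi)$ tends to infinity.*

*Proof.* Again assume $m=1$. Suppose the property fails for $J$. By (C2), the kinetic energy is a $C_0$-Lipschitz function of $L$ on each compact subinterval of $[0,\pi-\theta_*)$, for $\theta_0$ near $\pi$. It vanishes at $L=0$. By Lemma 1(i), $L-(\pi-\theta)\to0$ uniformly.

Along a subsequence, the kinetic energy therefore converges to a continuous function of $\theta$ that vanishes at $\pi$ but not identically. Apply Lemma 1(iii) on an interval where this function is positive and nonconstant. We obtain a solution of (4) with $A\ne0$ on some interval $I$ with rational endpoints.

Fix such an $I$ and a positive integer $N$. Let $\mathcal S$ be the set of $(\beta,w)$, with $\beta\in[a,b]$ and $1/N\le|w|\le N$, for which (4) has a solution on $I$ satisfying
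$$1/N\le E\le N,\qquad |z|\le N,\qquad|A|\ge1/N.$$
The map $J\mapsto(\beta,w)$ is linear and onto, and the set $w=0$ is null. It therefore suffices to prove that $\mathcal S$ is null.

Let $Z\subset\mathbb R^4$ consist of the points $(\beta,\theta,E,z)$ on these solutions. It is compact by the Arzelà–Ascoli theorem. Near $Z$, the functions $P=A/B\ne0$ and $R=2E/A$ are locally Lipschitz. Along each solution,
$$(\beta^{-1}+iR)P=1/w.\tag{9}$$

By the theorems of Rademacher and Fubini, almost every point of $Z$ has three properties: $\theta$ is interior to $I$, the functions $P$ and $R$ are differentiable at $(\theta,E,z)$, and $(\beta',\theta,E,z)\in Z$ for infinitely many $\beta'$. At such a point, put $\mathcal D=\partial_\theta+F\partial_z$. Differentiating (9) along the corresponding solutions gives
$$(\mathcal D+\xi A\,\partial_E)\big[(\xi+iR)P\big]=0$$
for infinitely many $\xi=1/\beta'$. The coefficients of $\xi^2$, $\xi$ and $1$ yield in turn
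$$\partial_EP=0,\qquad\mathcal DP=-iAP\,\partial_ER,\qquad\mathcal DR=iRA\,\partial_ER.$$
Since $R$ is real and $RA=2E>0$, the last relation forces $\partial_ER=0$.

Consequently, the locally Lipschitz map $(\beta,\theta,E,z)\mapsto(\beta,w,\theta)$ defined by (9) has zero Jacobian almost everywhere on $Z$. By the area formula, the image of $Z$ is null. That image is $\mathcal S\times I$, so $\mathcal S$ is null. ∎

**Corollary 1.** *Consider a static law for which each $\kappa_e$ is continuous on $\{0<\|\sigma\|\le1\}\times\mathbb R^3$. Then the following hold.*

*(i) The law is not unwinding-free on $\mathcal J$.*

*(ii) Suppose $\kappa_e$ is locally Lipschitz and $\kappa_e(re,0)\neq0$ for $0<r<1$. Then for almost every $J\in\mathcal J$ there is $\delta>0$ such that no maneuver with axis $e$ and $\pi-\delta<\theta_0<\pi$ is unwinding-free.*

*Proof.* Condition (C1) is immediate. Let $C_0$ bound $\|\kappa_e\|$ for $\pi/2\le\theta\le\pi$ and $\|\omega\|\le1$. Choose $0<\ell<\pi/4$ with $2C_0\ell<a$, and put $\theta_*=\pi-\ell$.

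Consider an unwinding-free maneuver with $\theta_0>3\pi/4$ and $\theta(t)>\theta_*$. Then $L(t)<\ell$, so $\theta>\pi/2$ on $[0,t]$. As long as $\|\omega\|\le1$ on this interval, the energy estimate gives $a\|\omega\|^2\le2C_0\ell<a$. Hence $\|\omega\|$ does not reach $1$ there, and (C2) holds.

If $\kappa_e(re,0)=0$ for some $r\in(0,1)$, then a constant maneuver exists and (i) follows. Assume there is no such $r$. If (C3) failed, Lemma 1(ii) would give a limit motion with $v\ge0$ and $v(0)=0$. Then $\dot v(0)=0$, so the torque would vanish at a rest state on the axis, a contradiction. Thus (C3) holds, and Theorems 1 and 2 give (i) and (ii). ∎

### D. A smooth unwinding-free law with two states

Rotation about $e$ involves three unknown numbers, namely $\beta$ and the two components of $w$. We estimate only $w$. The torque is the sum of a potential term and a term that does no work, so the kinetic energy is a known function of $\theta$. The measured speed then carries the information about $\beta$.

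Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For positive $k,\rho,\varepsilon$, define
$$W(\theta)=\theta^2\Big(1-\frac{\theta^2}{\theta_0^2}\Big),\qquad\lambda=-\frac{W'}{2W},\qquad\Lambda=\chi\Big(\frac W\varepsilon-1\Big)\lambda,\qquad\hat\chi=\chi\Big(\frac W\varepsilon-2\Big),$$
$$V=\|\sigma\|^2+\|\omega+\sigma\|^2,\qquad\varphi=\chi\Big(\frac{V-\rho^2}\varepsilon\Big),$$
with $\Lambda=0$ where $W\le\varepsilon$. The controller state is $z\in e^\perp$, and the law is
$$\begin{cases}
u=\varphi u_1-(1-\varphi)k(\omega+\sigma),\\
u_1=W'(\theta)n+(e\cdot\omega)\big[(e\cdot\omega)g-(g\cdot\omega)e\big],\\
g=e\times z-\Lambda z,\\
\dot z=\frac a2\varphi\hat\chi\Lambda\,\Pi\omega,\qquad z(0)=0.
\end{cases}\tag{10}$$
Since $\theta n$ and $\theta^2$ are smooth in $\sigma$, this law is $C^\infty$ in $(\sigma,\omega,z)$.

**Theorem 3.** *There is $k=k(a,b)$ for which the following hold.*

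*(i) For every $e$, $\theta_0\in(0,\pi)$ and $\delta>0$, there are $\rho,\varepsilon\in(0,\delta)$ such that, for all $aI_3\le J\le bI_3$, the maneuver of (10) satisfies $(\sigma,\omega)\to(0,0)$ and*
$$L(\infty)\le\theta_0+\delta,\qquad\theta(t)\le\frac{\theta_0}{\cosh(t\sqrt{2/b})}+\delta.$$

*(ii) With $\delta=\pi-\theta_0$, these parameters can be chosen so that the law is unwinding-free on $\mathcal J$ and satisfies (C1)–(C3) with $\theta_*=0$ and smooth $\bar\kappa,\bar f$.*

*Proof.* Below, $C$ denotes constants depending only on $a,b,\theta_0$. Limits are taken as $\varepsilon\to0$ and are uniform in $J$.

*Step 1: The terminal region.* Put $s=\omega+\sigma$. We have $\sigma^TM=\frac14(1+\|\sigma\|^2)\sigma^T$ and $\|M\|=\frac14(1+\|\sigma\|^2)$. On $V\le1$, the torque $-ks$ therefore gives
$$\dot V\le-\tfrac12\|\sigma\|^2-\frac{2k}b\|s\|^2+C_1\|s\|(\|s\|+\|\sigma\|),$$
where $C_1$ depends only on $a,b$. Fix $k$ so large that $\dot V\le-V/4$ there. For $\rho<1$, the set $V\le\rho^2$ is then invariant under (10). Solutions in it converge to rest at the target, and their remaining rotation is at most $\int\sqrt{2V}\le8\sqrt2\rho<12\rho$.

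*Step 2: The reference motion.* The second term of $u_1$ is orthogonal to $\omega$. Hence, until $V$ first falls to $\rho^2+\varepsilon$,
$$\tfrac12\omega^TJ\omega=W(\theta).\tag{11}$$
Consider the motion
$$n=e,\qquad z=w,\qquad\omega=-ve,\qquad v=\sqrt{2W/\beta},\qquad\theta=\frac{\theta_0}{\cosh(t\sqrt{2/\beta})}.\tag{12}$$
It has $\dot v=\lambda v^2$ and requires the torque $W'e+v^2(e\times w-\lambda w)$. So for $t>0$ it solves the closed loop with all cutoffs replaced by $1$.

Along (12), $V/\theta^2$ extends to a smooth positive function of $(\theta,\beta)$ near $\theta=0$. Thus, for all small $\rho$, the motion meets $V=\rho^2$ exactly once, with $\theta>0$ and $\dot V<0$. Fix such a $\rho$, smaller than both $\delta/24$ and $\tan(\theta_0/8)$. For small $\varepsilon$, we then have $\varphi=1$ on $\theta\ge\theta_0/2$.

*Step 3: The start.* Put $x=\theta_0-\theta$ and $y=\|n-e\|$. While $e\cdot\omega<0$, write
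$$\omega=-vq,\qquad q=e+\eta,\qquad\eta\in e^\perp,\qquad h=Jq.$$
Let $H$ be the restriction of $\Pi J$ to $e^\perp$, and define
$$\zeta=z-w,\qquad r=\Pi h-z=H\eta-\zeta,$$
$$N^2=r^TH^{-1}r+\zeta^TH^{-1}\zeta,\qquad Q=N^2+y^2/x.$$

Until $W$ reaches $2\varepsilon$, we have $z=0$ and $u=W'(\theta)n$. This system does not depend on $\varepsilon$, and it gives
$$\omega=-2\theta_0tJ^{-1}e+O(t^2).$$
Since $W=2\theta_0x+O(x^2)$, the level $W=2\varepsilon$ is reached after time $O(\sqrt\varepsilon)$, at $x_\varepsilon=\varepsilon/\theta_0+O(\varepsilon^2)$. At that moment $L$ and $y$ are $O(\varepsilon)$, and $\|\eta\|\le b/a+o(1)$. Hence $Q\le Q_0$ there for small $\varepsilon$, where $Q_0>0$ depends only on $a,b$.

*Step 4: Identification of $w$.* We work on $x_\varepsilon\le x\le x_1$, as long as $Q\le2Q_0$. Then $\eta$ and $z$ are bounded, $v>0$ by (11), and $y\le C\sqrt x$. Choose $x_1\le\theta_0/2$, independent of $\varepsilon$, so small that
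$$\mu:=n\cdot q\in[\tfrac12,2],\qquad\frac1{4x}\le\lambda\le\frac1x.$$
On this range $\Lambda=\lambda$, and $\hat\chi=1$ for $x\ge2x_\varepsilon$.

Introduce the time $\tau$ by $d\tau=v\,dt$, so that $x_\tau=\mu$. Equation (11) says that $v^2\,q\cdot h=2W$. Differentiating it gives
$$\frac{\dot v}{v^2}=\lambda\mu-\frac{h\cdot\eta_\tau}{q\cdot h}.$$
The torque is $u_1=v^2[-\lambda(q\cdot h)n+g-(g\cdot\eta)e]$. Substituting both expressions into (1) and applying $\Pi$, we obtain
$$S\eta_\tau=-\lambda r+\Delta,\qquad\zeta_\tau=-\tfrac a2\hat\chi\lambda\eta,\tag{13}$$
where
$$S=H-\frac{(\Pi h)(\Pi h)^T}{q\cdot h},\qquad\Delta=\lambda\big[(1-\mu)\Pi h+(q\cdot h)\Pi n\big]+\Pi(q\times h)-e\times z.$$

Since $q\notin e^\perp$, the Cauchy–Schwarz inequality for $J$ gives $0<S\le H$. By compactness, $\|S^{-1}\|\le C$. The bracket in $\Delta$ vanishes at $n=e$, and the remainder vanishes at $\eta=\zeta=0$. Therefore $\|\Delta\|\le C(y/x+N)$.

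Using $\eta=H^{-1}(r+\zeta)$ and (13), we find
$$\begin{aligned}
\tfrac12(N^2)_\tau&=-\lambda r^TS^{-1}r+r^TS^{-1}\Delta+\tfrac a2\hat\chi\lambda\big(\|H^{-1}r\|^2-\|H^{-1}\zeta\|^2\big)\\
&\le-\frac a{2b}\hat\chi\lambda N^2+CN\Big(\frac yx+N\Big).
\end{aligned}$$
By (2), $\|n_\tau\|\le C(y+N)$, and so
$$\Big(\frac{y^2}x\Big)_\tau\le-\frac{y^2}{2x^2}+\frac{Cy(y+N)}x.$$
Since $Ny/x\le Q/\sqrt x$, these inequalities combine to give
$$\frac{dQ}{dx}\le\Big(-\frac{a\hat\chi}{8bx}+\frac C{\sqrt x}\Big)Q.$$
Integration yields
$$Q(x)\le Q_0\exp(2C\sqrt x)\,\min\big\{1,(2x_\varepsilon/x)^{a/(8b)}\big\}.\tag{14}$$
Decrease $x_1$ so that $\exp(2C\sqrt{x_1})<2$. Then $Q$ never reaches $2Q_0$, and (14) holds on all of $[x_\varepsilon,x_1]$.

It follows that $Q(x)\to0$ for each $x\in(0,x_1]$. By (11), the state at $x_1$ converges to that of (12). Moreover,
$$\frac{dL}{dx}=\frac{\|q\|}\mu\le C,\qquad\frac{dt}{dx}=\frac1{v\mu}\le\frac C{\sqrt x}.$$
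By dominated convergence, $L$ and $t$ converge to their values along (12), uniformly for $x\le x_1$.

*Step 5: Completion of the maneuver.* Between $x=x_1$ and $V=\rho^2$, the reference motion stays in a compact set on which $W>0$. By continuous dependence, the true motion converges to it up to the level $V=\rho^2+\varepsilon$.

Near the crossing point, both $u_1$ and $-ks$ make $\dot V$ smaller than a fixed negative constant. So does every convex combination of them. The layer $\rho^2\le V\le\rho^2+\varepsilon$ is therefore crossed in time $O(\varepsilon)$. Step 1 now gives convergence and
$$L(\infty)\le\theta_0+o(1)+12\rho.$$
Before the terminal region, $\theta(t)$ is within $o(1)$ of (12). Inside it, $\theta\le4\rho$. Taking $\varepsilon$ small proves (i).

For (ii), note that $\rho,\varepsilon\to0$ as $\theta_0\to\pi$. On each compact subset of $0<\theta<\pi$, all cutoffs eventually equal $1$. This gives (C1) with smooth limits. Identity (11) gives (C3), because $\|\sigma\|^2\le\rho^2+\varepsilon$ once (11) ceases to apply.

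For small $\varepsilon$, Steps 3–5 bound $z$ in terms of $a$ and $b$ alone. Before the layer, (11) gives $\|\omega\|^2\le2W/a$ and $|\Lambda|\,\|\omega\|^2\le|W'|/a$, so $u_1$ is bounded uniformly in $\theta_0$. In the layer, $u_1$ is within $o(1)$ of the reference torque, which obeys the same bound. In the layer and after it, $\|ks\|\le k$. This proves (C2). ∎

**Remark 1.** The law (10) is meant to show that the order bound is sharp. Its parameter $\varepsilon$ is not computed explicitly, and no robustness to noise or disturbances is claimed. As $\theta_0\to\pi$, its gains grow in shrinking neighborhoods of the two end attitudes. Theorems 1 and 2 allow the same freedom to laws of lower order.

## IV. Example

Consider the spacecraft of [5], with nominal inertia $\operatorname{diag}(114,86,87)\ \mathrm{kg\,m^2}$. Apply the law of [5] with this nominal matrix, any positive gains and any positive boundary layer width. On $0<\|\sigma\|\le1$, it is a locally Lipschitz static law. At rest on the axis, with $0<\theta<\pi$, its equivalent control and dynamic gain vanish but its switching function does not. Its torque is therefore nonzero there.

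Corollary 1(ii) applies. For every axis and almost every true inertia, however close to the nominal one, each maneuver starting sufficiently close below $\theta_0=\pi$ either sweeps more than $\pi$ or fails to reach the target. This statement concerns the total rotation. It does not estimate the excess, and it does not say that the farther equilibrium is selected.

If the principal moments are only known to lie in $[80,120]$, the discontinuous law (6) with $\alpha=13$ sweeps exactly $\theta_0$. The smooth law (10), tuned as in Theorem 3(ii), sweeps at most $\pi$.

## V. Conclusion

Under uncertain inertia, a static law can keep every rest-to-rest maneuver within a half turn only if it is discontinuous, so a boundary layer cannot preserve this property of a sliding mode law. Continuity can be recovered by adding controller states. Under (C1)–(C3), two states are necessary and sufficient. For Lipschitz laws satisfying (C1) and (C2), fewer states force a violation of the bound or arbitrarily slow maneuvers, for almost every inertia. Non-Lipschitz laws of order one that stall in mid-maneuver are not covered by these results.
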